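# Sparse, well-conditioned null-space bases for networks with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the incidence matrix of a connected graph with $n$ edges, and let $H$ be any positive diagonal matrix. We prove that, for each fixed $\delta>0$, the null space of $A$ has a basis $Z$ with $O(n^{1+\delta})$ nonzeros for which the condition number of $Z^THZ$ is bounded by a power of $\log n$. The constants depend on $\delta$, but on neither the graph nor $H$. For such $A$ and $H$, the implicit-factorization constraint preconditioners of Dollar, Gould and Wathen therefore include one that costs $O(n^{1+\delta})$ operations to apply and has polylogarithmic condition number. By contrast, there are weighted graphs on which every basis of cycles gives condition number $\Omega(n)$. Our result is an existence theorem, and we do not give a fast construction.

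## 1 Introduction

We consider the saddle-point system

$$K_H\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}H&A^T\\A&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}r\\s\end{pmatrix}\tag{1.1}$$

when the $m$ by $n$ matrix $A$, with $m<n$, is a *network matrix*. By this we mean the vertex–edge incidence matrix of a connected, loopless, directed multigraph, with one row deleted. Such systems occur in interior-point methods for network optimization and in mixed discretizations of flow in porous media. In both cases $H$ is typically diagonal or comparable to a diagonal matrix, and its entries may span many orders of magnitude.

Dollar, Gould and Wathen [10] study constraint preconditioners

$$K_G=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}=PBP^T,\tag{1.2}$$

in which cheap factors $P$ and $B$ are chosen first and $G$ is whatever results. Their eigenvalue bounds depend on a basis for the null space of $A$, and they end by asking how much a good choice can achieve. Behind this lies an old difficulty: the usual sparse null-space bases are badly conditioned, and the usual well-conditioned ones are dense [5, §6].

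We show that for network matrices and positive diagonal $H$ this conflict can almost be removed, uniformly in $H$. In Section 2 we state the result, derive a preconditioner (1.2) from it, and show that no basis of cycles can achieve it. Section 3 treats a related problem in which the weights are replaced by capacities. We complete the proof in Section 4, and comment on its limits in Section 5.

### Notation

We write $\operatorname{nnz}(X)$ for the number of nonzeros of $X$, and $|X|$ for its entrywise absolute value. The spectral norm is $\|X\|$, and $\|X\|_a=\|\,|X|\,\|\ge\|X\|$. Inequalities between vectors are entrywise.

Let $\beta=\log_2(2n)$, and let $c$ denote absolute constants that may differ between occurrences. Then $a\lesssim b$ means $a\le\beta^cb$, and $a\lesssim_\ell b$ means $a\le\beta^{c\ell}b$.

A *flow* is a vector indexed by edges. A *circulation* is a flow with no net outflow at any vertex, so the circulations form the null space of $A$. For probability vectors $\mu,\mu'$ on the vertices, a *unit flow from $\mu$ to $\mu'$* has net outflow $\mu-\mu'$.

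## 2 Constraint preconditioners and null-space bases

### 2.1 General considerations

Only the action of $G$ on the null space of $A$ affects the preconditioned spectrum.

**Theorem 2.1** [15, Thm. 2.1]. *Let $A$ have full row rank, let $G$ and $H$ be symmetric, and let $Z$ be a null-space basis matrix with $Z^TGZ$ positive definite. The spectrum of $K_G^{-1}K_H$ consists of $2m$ ones together with the eigenvalues of the pencil $(Z^THZ,\,Z^TGZ)$.*

Our main result is the following.

**Theorem 2.2.** *There is an absolute constant $c$ with the following property. For every network matrix $A$, every positive diagonal $H$ and every integer $\ell\ge1$, there is an $n$ by $n-m$ null-space basis matrix $Z$ for $A$ with*

$$\operatorname{nnz}(Z)\le\beta^{c\ell}\,n^{1+3/\ell}\qquad\text{and}\qquad\operatorname{cond}(Z^THZ)\le\beta^{c\ell}.$$

A fixed $\ell>3/\delta$ gives the statement in the abstract. Taking $\ell$ of order $(\log n/\log\log n)^{1/2}$ bounds both $\operatorname{nnz}(Z)/n$ and the condition number by $\exp\big(O(\sqrt{\log n\log\log n})\big)=n^{o(1)}$. The basis depends on $H$, but the bounds do not.

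To obtain a preconditioner, partition $A=(A_1\ A_2)$ so that $A_1$ corresponds to any spanning tree. Solves with $A_1$ and $A_1^T$ then take $O(m)$ operations.

**Corollary 2.3.** *Let $A$ be a network matrix and $H$ be symmetric. Suppose that $x^T\Theta x\le x^THx\le\kappa\,x^T\Theta x$ whenever $Ax=0$, for some positive diagonal $\Theta$. For every $\ell\ge1$ there is a nonsingular $Z_2$ such that the factors*

$$P=\begin{pmatrix}0&0&A_1^T\\0&Z_2^{-T}&A_2^T\\I&0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0&I\\0&I&0\\I&0&0\end{pmatrix}$$

*define a preconditioner (1.2) for which the eigenvalues of $K_G^{-1}K_H$ lie in $[1,\kappa\beta^{c\ell}]$. A solve with $K_G$ takes $\lesssim_\ell n^{1+3/\ell}$ operations.*

*Proof.* Apply Theorem 2.2 to $\Theta$, and scale $Z$ so that the least eigenvalue of $Z^THZ$ is one. Let $Z_2$ be its last $n-m$ rows. This matrix is nonsingular because $A_1$ is. Multiplying the factors gives $G=\operatorname{diag}\big(0,(Z_2Z_2^T)^{-1}\big)$, so $Z^TGZ=I$ and Theorem 2.1 applies. The only work other than operations with $A_1$ and $A_2$ is one product with each of $Z_2$ and $Z_2^T$. $\square$

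These factors belong to the simplest family in [10, §3.4.2].

### 2.2 Bases made of cycles

Most sparse null-space bases, beginning with the sparsest ones [9], consist of null vectors of minimal support. For a network these are cycles. Every graph has a cycle basis with $O(n\log n)$ nonzeros [14], and [18] gives a recent bound on the number of cycles through each edge. These results do not control conditioning.

The reduced-space basis used in [10] consists of the fundamental cycles of a spanning tree, and it can be ill conditioned [3]. Choosing the tree by weight gives a polynomial condition number independent of $H$ [21]. A low-stretch tree gives condition number $n$ and $n^{1/3}$ conjugate-gradient iterations, both up to logarithmic factors [25]. Richer sets of cycles have been tried experimentally [7].

On regular grids, divergence-free wavelets [20] combine locality with stability. We know of no earlier result that gives both for general graphs and weights. The next theorem shows that cycles cannot do so. In particular, it covers every reduced-space basis with every diagonal reduced block.

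**Theorem 2.4.** *For every $p\ge2$ there are a network matrix with $n=3p-2$ columns and a positive diagonal $H$ such that $\operatorname{cond}(Z^THZ)\ge n/48$ for every null-space basis $Z$ whose columns are multiples of cycle vectors.*

*Proof.* Take a ladder with $p$ identically oriented rungs of weight one, and give the rail edges weight $p^{-2}$. Let $Z_r$ be the rows of $Z$ belonging to rungs. Each rail flow is, up to sign, a partial sum of rung flows. Hence $Z_r^TZ_r\preceq Z^THZ\preceq3Z_r^TZ_r$.

A cycle contains exactly two rungs, so $L=Z_rZ_r^T$ is the Laplacian of a weighted tree on the rungs. Some vertex $v$ of this tree leaves components of size at most $p/2$ when deleted. Some union $S$ of these components has $p/4\le|S|\le3p/4$. Testing with its indicator vector gives

$$\tfrac{3p}{16}\,\lambda_2(L)\le1_S^TL1_S\le L_{vv}\le\lambda_{\max}(L).$$

Thus $\operatorname{cond}(Z^THZ)\ge p/16$. $\square$

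## 3 Sparse generators for capacitated networks

This section proves the combinatorial part of Theorem 2.2.

**Theorem 3.1.** *Let $\Gamma=(V,E)$ be a loopless graph with $n_0\le n$ edges and positive capacities $u$, where $\log(\max u/\min u)\lesssim1$. For every $\ell\ge1$ there are matrices $W$ and $X$ such that the columns of $W$ are circulations, $WXf=f$ for every circulation $f$, and*

$$\operatorname{nnz}(W)\lesssim_\ell n_0\,n^{3/\ell},\qquad|W|\,|X|\,u\lesssim_\ell u.$$

We may treat components separately and rescale, so we assume that $\Gamma$ is connected and $\min u=1$. Let $d(S)$ be the capacity of the edges with exactly one end in $S\subseteq V$. For a partition $\mathcal N$ of $V$, the graph $\Gamma/\mathcal N$ is formed by identifying each part to a *node* and deleting loops.

We shall alternate contraction with sparsification, as is done for oblivious routing in [16]. We also rely on routings with few steps, a theme of [12]. The additional task here is to bound the support of the flow that realizes each coarse edge.

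### 3.1 Short routings

Let $\Delta$ and $D$ be capacitated graphs on the same nodes. The degree of a node is the capacity of its non-loop edges. Regard each edge of $\Delta$ as a demand equal to its capacity.

We write $\Delta\rightsquigarrow D$ if each demand can be distributed over walks in $D$ between its ends so that

- each walk has $\lesssim1$ edges, and
- the total load on each edge of $D$ is $\lesssim$ its capacity.

This relation may be composed a bounded number of times. It is preserved by identifying nodes, and by dividing an edge into parallel edges that share its capacity. It implies that every cut of $\Delta$ is $\lesssim$ the same cut of $D$. Moreover, the routing may be chosen to use at most

$$|E(\Delta)|+|E(D)|\ \text{ walks in total.}\tag{3.1}$$

To see this, fix the demands and the loads, and take a basic nonnegative solution of the resulting linear equations.

All graphs in this subsection have at most $n+1$ nodes. Give each node a positive weight $\omega(x)$ that is at least its degree, and let $\Omega$ be the total weight. A graph is a *$\phi$-expander* if every cut $(S,S^c)$ has capacity at least $\phi\min(\omega(S),\omega(S^c))$.

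The *lazy walk* leaves $x$ along an edge $e$ with probability $u_e/(2\omega(x))$, and otherwise stays put. It is reversible with respect to $\omega$, and its eigenvalues are nonnegative. We use two forms of Cheeger's inequality [19].

- In a $\phi$-expander, the second eigenvalue is at most $1-\phi^2/4$.
- If every subset $S$ of a set $C$ has boundary capacity at least $\phi\,\omega(S)$, then the walk killed on leaving $C$ has spectral radius at most $1-\phi^2/4$.

The next two lemmas are standard; compare [13, 16].

**Lemma 3.2.** *(i) The nodes can be partitioned into induced $\phi$-expanders, with unchanged weights, by cutting capacity at most $\phi\beta\Omega$.*

*(ii) Let $D$ be a $\phi$-expander with $1/\phi\lesssim1$ and $\log(\Omega/\min\omega)\lesssim1$. Then $\Delta\rightsquigarrow D$ for every $\Delta$ whose degrees are $\lesssim\omega$.*

*Proof.* For (i), split along violating cuts while any remain. Charge each cut to the side with fewer nodes, at most $\phi\,\omega(x)$ to node $x$. Each node is charged at most $\beta$ times.

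For (ii), after $\tau\lesssim1$ steps the lazy walk from any node is at $z$ with probability at least $\omega(z)/(2\Omega)$. For a demand between $x$ and $y$, choose $z$ with probability $\omega(z)/\Omega$, and join both $x$ and $y$ to $z$ by walks conditioned to end there. The law of each half is at most twice that of the unconditioned walk. Since $\omega$ is stationary, the load on an edge $e$ is $\lesssim\tau u_e$. $\square$

**Lemma 3.3.** *For every partition $\mathcal N$ there is a loopless capacitated graph $D$ on $\mathcal N$, with $\lesssim|\mathcal N|$ edges, such that $D\rightsquigarrow\Gamma/\mathcal N\rightsquigarrow D$.*

*Proof.* Apply Lemma 3.2(i) with $\phi=1/(4\beta)$, using the degrees as weights. At most half the capacity is cut. Repeat on the cut edges, ignoring isolated nodes. After $\lesssim1$ rounds, the edges have been partitioned into graphs that are $\phi$-expanders for their own degrees.

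Every graph on $\nu$ nodes has a reweighted subgraph with $O(\nu)$ edges that preserves all cuts to within a factor of two [4]. Replace each expander by such a subgraph. The replacement is an expander with comparable degrees, so Lemma 3.2(ii) routes each in the other. $\square$

Call a set $S$ of nodes a *trap* if its boundary capacity is less than $\phi\,\omega(S)$.

**Lemma 3.4.** *Suppose that $\min\omega\ge1$, $\log\Omega\lesssim1$ and $1/\phi\lesssim1$, and that $D$ has at most $q$ pairwise disjoint traps. Then its nodes can be divided into $\lesssim q$ groups such that $\Delta\rightsquigarrow D$ whenever each edge of $\Delta$ lies within a group and the degrees of $\Delta$ are $\lesssim\omega$.*

*Proof.* If a set $C$ contains no trap, a lazy walk started in $C$ stays there for $\tau$ steps with probability at most $\Omega^{1/2}(1-\phi^2/4)^\tau$. Choose $\tau\lesssim1$ to make this at most $1/2$.

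Let $R$ be the set of nodes not yet grouped. Place mass $\omega(x)$ at each $x\in R$, run the walk for $\tau$ steps, and let $u'_e$ be the total mass that traverses $e$. Then $u'\le\tau u$ and $\sum_eu'_e\le\tau\omega(R)$.

Define $\omega'(x)$ to be the $u'$-degree of $x$, plus $1/(n+1)$, plus $\omega(x)$ if $x\in R$. The total of $\omega'$ is at most $(2\tau+2)\omega(R)$. By Lemma 3.2(i), we can partition the nodes into $\phi'$-expanders for $(u',\omega')$, with $1/\phi'\lesssim1$, while cutting $u'$-capacity at most $\omega(R)/4$.

Hence mass at most $\omega(R)/4$ ever leaves the part in which it started. At least half the mass starting in a trap-free part leaves it, so the trap-free parts contain at most half the weight of $R$. At most $q$ parts contain a trap, and we make their intersections with $R$ into groups. Lemma 3.2(ii) routes the demands within these groups with load $\lesssim u'\lesssim u$.

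The weight of $R$ has at least halved, so $\lesssim1$ rounds group every node. $\square$

### 3.2 Structural considerations

We need Räcke's decomposition, in the form in which each flow stays inside its cluster.

**Theorem 3.5** [6, 22]. *There is a rooted tree of subsets of $V$, called clusters, of height $O(\beta)$, with the following properties. The root is $V$, the leaves are the singletons, and every non-leaf is partitioned by its two or more children.*

*For a non-leaf $Q$ and $v\in Q$, let $w_Q(v)$ be the capacity of all edges of $\Gamma$ at $v$ that leave the child containing $v$. Then the demands $w_Q(v)w_Q(v')/w_Q(Q)$, for $v,v'\in Q$, can be routed simultaneously in the induced graph $\Gamma[Q]$ with load $\lesssim u$.*

There is no bound here on the lengths of the routes.

Let $\pi_Q=w_Q/w_Q(Q)$, and let $\pi_Q$ be the point mass when $Q$ is a leaf. The theorem gives unit flows $g_{Q,v}$ in $\Gamma[Q]$ from $v$ to $\pi_Q$, with $\sum_vw_Q(v)|g_{Q,v}|\lesssim u$. We take $g_{Q,v}=0$ for leaves. If $S$ is a child of $Q$, then

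$$F_S=\sum_{v\in S}\frac{w_Q(v)}{d(S)}\,(g_{Q,v}-g_{S,v})$$

is a unit flow in $\Gamma[Q]$ from $\pi_S$ to $\pi_Q$. On a non-leaf $S$ we have $w_Q\le w_S$, and each edge lies in $O(\beta)$ clusters. Therefore

$$\sum_{S\ne V}d(S)\,|F_S|\lesssim u.\tag{3.2}$$

The routing also shows that, for $U\subseteq Q$,

$$w_Q(U)\le\tfrac12w_Q(Q)\quad\Longrightarrow\quad w_Q(U)\les\!\!\!\phantom{.}\ \text{capacity of the edges between $U$ and $Q\setminus U$},\tag{3.3}$$

where the inequality on the right holds up to a factor $\beta^c$.

Let $k=\lfloor n^{1/\ell}\rfloor+1$. A cluster $Q$ is *$j$-large* if $\Gamma[Q]$ has at least $k^j$ edges, and *$j$-small* otherwise. The $0$-small clusters are exactly the leaves, and the root is $\ell$-small. Clusters at equal depth are disjoint, so there are $\lesssim n_0/k^j$ clusters that are $j$-large.

A *$j$-partition* of $V$ is one in which every node $x$ is a union of $j$-small children $S$ of a single $j$-large cluster, called the *parent* of $x$. Each node also carries a probability vector

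$$\mu_x=\sum_S\theta_{xS}\pi_S,\qquad\theta_{xS}\ge0,\qquad d(x)\,\theta_{xS}\le d(S),\tag{3.4}$$

where the sum is over those children. Every $j$-large cluster that meets $x$ contains the parent of $x$. In particular, every $j$-large cluster is a union of nodes.

*Level $j$* of our construction consists of a $j$-partition $\mathcal N_j$, a loopless graph $D_j$ on $\mathcal N_j$, and a matrix $\Phi_j$. The graph has $m_j$ edges, called *links*, with capacities $u_j$. The matrix has one column for each link. We require the following.

**L1.** $D_j\rightsquigarrow\Gamma/\mathcal N_j\rightsquigarrow D_j$, with constants independent of $j$.

**L2.** The column $\varphi_b$ of $\Phi_j$ for a link $b$ from $x$ to $y$ is a unit flow in $\Gamma$ from $\mu_x$ to $\mu_y$, with at most $s_j$ nonzeros. Also $|\Phi_j|u_j\le\gamma_ju$, where $\gamma_j\ge1$.

At level zero we take the singletons, $D_0=\Gamma$ and $\Phi_0=I$. Thus $m_0=n_0$ and $s_0=\gamma_0=1$. We shall construct the later levels so that

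$$m_{j+1}\lesssim\frac{m_j}k+\frac{n_0}{k^{j+1}},\qquad s_{j+1}\lesssim k\,(s_j+k^{j+1}),\qquad\gamma_{j+1}\lesssim\gamma_j.\tag{3.5}$$

The construction stops as soon as only one node remains. That last level has no links, and is reached after at most $\ell$ steps. By L1, each $D_j$ is connected, so before the last level it has at most $2m_j$ nodes.

### 3.3 Constructing the next level

#### 3.3.1 Contracting small clusters

Merge the nodes inside each maximal $(j+1)$-small cluster $Q$ that is $j$-large, and give the new node the measure $\pi_Q$. Call the resulting partition $\mathcal N'$, and let $x'$ be its node containing $x\in\mathcal N_j$. Unless it has just one node, $\mathcal N'$ is a $(j+1)$-partition.

Put $U_x=0$ if $x$ is unaffected. Otherwise put

$$U_x=\sum_S\theta_{xS}F_S+\sum_{\operatorname{parent}(x)\subseteq Q\subsetneq x'}F_Q .$$

This is a unit flow from $\mu_x$ to $\mu_{x'}$. It lies in $\Gamma[x']$, and so has fewer than $k^{j+1}$ nonzeros.

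For a link $b$ from $x$ to $y$, define

$$\varphi'_b=\varphi_b-U_x+U_y .$$

This is a unit flow from $\mu_{x'}$ to $\mu_{y'}$, with at most $s'=s_j+2k^{j+1}$ nonzeros.

A term $F_Q$ from the second sum survives in $U_y-U_x$ only if $b$ has exactly one end in $Q$. By L1, such links have total capacity $\lesssim d(Q)$, and the links at $x$ have total capacity $\lesssim d(x)$. Hence (3.2) and (3.4) give

$$\sum_bu_j(b)\,|\varphi'_b|\lesssim\gamma_ju.\tag{3.6}$$

Let $D'$ be the graph formed by these links on $\mathcal N'$, with loops retained. Then $D'\rightsquigarrow\Gamma/\mathcal N'\rightsquigarrow D'$. If $\mathcal N'$ has one node, it is the last level.

#### 3.3.2 Merging siblings

There may still be too many nodes, since a large cluster can have many tiny children. We now merge these.

Fix a $(j+1)$-large cluster $Q$, and let $q_Q$ be the number of $(j+1)$-large clusters contained in it. Consider the part of $\Gamma/\mathcal N'$ induced on the nodes in $Q$, with weights $\omega(x)=d(x)$.

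Take a set of these nodes, with union $U$, and suppose that $w_{Q'}(U\cap Q')\le\frac12w_{Q'}(Q')$ for every $(j+1)$-large $Q'\subseteq Q$. Since $d(x)\le w_{\operatorname{parent}(x)}(x)$, (3.3) gives

$$\sum_{x\subseteq U}d(x)\ \le\ \sum_{Q'}w_{Q'}(U\cap Q')\ \lesssim\ \text{capacity of the edges between $U$ and $Q\setminus U$}.$$

Thus, for a suitable $\phi=\beta^{-c}$, every trap contains more than half of some $w_{Q'}$. It follows that there are at most $q_Q$ disjoint traps.

Apply Lemma 3.4, and retain in each group only the nodes whose parent is $Q$. Do this for every $(j+1)$-large $Q$. We obtain a partition of $\mathcal N'$ into

$$\lesssim\sum_Qq_Q\lesssim n_0/k^{j+1}$$

groups of siblings. Each edge lies in $O(\beta)$ clusters, so

$$\text{demands within groups, of degree $\lesssim d(x)$ at each $x$, satisfy }\Delta\rightsquigarrow\Gamma/\mathcal N'.\tag{3.7}$$

Now divide the groups into *packets*. Each node that meets more than $k$ links of $D'$ is a packet by itself. The other nodes of each group are put into packets of $k$ nodes, with at most one smaller packet.

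The packets are the nodes of $\mathcal N_{j+1}$. A packet $\xi$ is given the measure

$$\mu_\xi=\sum_{x\in\xi}\lambda_\xi(x)\mu_x,\qquad\lambda_\xi(x)=\frac{d(x)}{\sum_{y\in\xi}d(y)}.$$

We have $d(\xi)\lambda_\xi(x)\le d(x)$, so (3.4) is preserved. Also

$$|\mathcal N_{j+1}|\lesssim m_j/k+n_0/k^{j+1}.\tag{3.8}$$

#### 3.3.3 Forming the new links

Let $D^\circ$ be the graph given by Lemma 3.3 for $\mathcal N_{j+1}$. Consider an edge of $D^\circ$ from $\xi$ to $\eta$. Choose a coupling of $\lambda_\xi$ and $\lambda_\eta$ supported on at most $2k$ pairs, and divide the capacity of the edge among these pairs accordingly. Doing this for every edge gives a demand graph $\Delta$ on $\mathcal N'$.

We claim that $\Delta\rightsquigarrow D'$. Start from the routing of $D^\circ$ in $\Gamma/\mathcal N_{j+1}$, and give each pair the distribution of walks of the edge from which it came. Viewed on $\mathcal N'$, such a walk may have gaps inside packets, both between consecutive edges and at its two ends.

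The gap ends created by edges of $\Gamma$ have total demand $\lesssim d(x)$ at a node $x$. Those created by the ends of walks have total demand $\lesssim d(\xi)\lambda_\xi(x)\le d(x)$. So (3.7) fills all the gaps, and $\Delta\rightsquigarrow\Gamma/\mathcal N'\rightsquigarrow D'$.

By (3.1), we may assume that this routing uses at most $2k|E(D^\circ)|+m_j$ walks.

Fix an edge $a$ of $D^\circ$, and suppose that its pairs use $w_a$ walks altogether. For each pair, represent the distribution of its walks by a partition of $[0,1]$ into intervals. Sort all the resulting breakpoints, and cut $[0,1]$ at every $k$-th one. This produces at most $1+w_a/k$ intervals $J$ of positive length, each involving at most $3k$ walks.

For each $J$, create a link parallel to $a$, with $|J|$ times its capacity. A walk in $D'$ determines a flow in $\Gamma$, namely the signed sum of the $\varphi'_b$ along it. The flow of the new link is the average of these flows, over $J$ and over the coupling. It is a unit flow from $\mu_\xi$ to $\mu_\eta$, with $\lesssim ks'$ nonzeros.

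The new links form $D_{j+1}$. This graph arises from $D^\circ$ by dividing edges, so L1 holds with the constants of Lemma 3.3. The load bound and (3.6) give $\gamma_{j+1}\lesssim\gamma_j$. Finally,

$$m_{j+1}\le3|E(D^\circ)|+m_j/k .$$

Together with (3.8), this establishes (3.5).

### 3.4 Recovering a circulation

*Proof of Theorem 3.1.* We continue with the step from level $j$ to level $j+1$.

For all $x,y$ in a common packet $\xi$, place a demand $d(x)\lambda_\xi(y)$ from $x$ to $y$. By (3.7) and (3.1), these demands can be routed in $D'$ on at most $3km_j$ short walks. This gives unit flows $U'_x$ from $\mu_x$ to $\mu_\xi$, with

$$\sum_xd(x)|U'_x|\lesssim\gamma_ju,\qquad\sum_x\operatorname{nnz}(U'_x)\lesssim km_js'.\tag{3.9}$$

We take $U'_x=0$ for singleton packets, and also when $\mathcal N'$ has one node.

After identifying packets, we have $D'\rightsquigarrow\Gamma/\mathcal N_{j+1}\rightsquigarrow D_{j+1}$. Choose this routing to use at most $m_j+m_{j+1}$ walks, with loops using the empty walk. Let column $b$ of the matrix $T_j$ be the average signed incidence vector of the walks for link $b$. Then

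$$|T_j|u_j\lesssim u_{j+1},\qquad\operatorname{nnz}(T_j)\lesssim m_j+m_{j+1},\tag{3.10}$$

and $T_j$ maps circulations on $D_j$ to circulations on $D_{j+1}$.

For a link $b$ from $x$ to $y$, define column $b$ of $W_j$ to be

$$\varphi'_b-U'_{x'}+U'_{y'}-\Phi_{j+1}T_je_b .$$

It is the difference of two unit flows between the same two measures, so it is a circulation.

If $g$ is a circulation on $D_j$, then all terms $U_x$ and $U'_{x'}$ cancel in $W_jg$. Therefore

$$W_jg=\Phi_jg-\Phi_{j+1}T_jg .$$

Put $X_0=I$ and $X_j=T_{j-1}\cdots T_0$. Since $\Phi_0=I$ and the last level has no links, the sum telescopes to give $f=\sum_jW_jX_jf$ for every circulation $f$ on $\Gamma$. Let $W$ be the $W_j$ placed side by side, and $X$ the $X_j$ stacked.

The recurrences (3.5) give

$$m_j\lesssim_\ell n_0/k^j,\qquad s_j\lesssim_\ell k^{j+1},\qquad\gamma_j\lesssim_\ell1 .$$

The terms $U'$ cancel for loops of $D'$, and the other links at $x'$ have capacity $\lesssim d(x')$. So (3.6), (3.9) and (3.10) give $|W_j|u_j\lesssim\gamma_ju$ and $|X_j|u\lesssim_\ell u_j$. Hence $|W||X|u\lesssim_\ell u$.

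By the choice of packets, each nonzero $U'_{x'}$ occurs in at most $k$ columns. Thus

$$\operatorname{nnz}(W_j)\lesssim m_js'+k^2m_js'+(m_j+m_{j+1})s_{j+1}\lesssim_\ell n_0k^3 .$$

Summing over $j$ and using $k\le2n^{1/\ell}$ completes the proof. $\square$

## 4 From capacities to weights

We now return to the graph of $A$, and write $H=\operatorname{diag}(h)$.

### 4.1 Orthonormal bases with little cancellation

Our starting point is the localization theorem of Schild, Rao and Srivastava.

**Theorem 4.1** [23, Thm. 1.5]. *For a graph with $O(n)$ edges and any positive weights $h$, the orthogonal projector $\Pi$ onto $\{H^{1/2}f: f\text{ a circulation}\}$ satisfies $\|\Pi\|_a=O(\beta^2)$.*

The result in [23] is stated for $I-\Pi$. Components may be treated separately, and parallel edges may be removed by subdivision.

**Lemma 4.2.** *Let $D$ be a set of edges of a subgraph $\Gamma$. Suppose that each $e\in D$ lies on a cycle of $\Gamma$ that contains no other edge of $D$ and no edge of greater weight. Within the circulations on $\Gamma$, consider the $H$-orthogonal complement of those that vanish on $D$. This space has a basis $Y$ with $Y^THY=I$ and $\|H^{1/2}Y\|_a\lesssim1$.*

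*Proof.* Let $\Pi$ be the projector for $\Gamma$, and let $Q$ consist of its columns indexed by $D$. The range of $Q$ is $H^{1/2}$ times the required space.

Scale the cycle of each $e\in D$ by $h_e^{-1/2}H^{1/2}$, so that its entries have modulus at most one. Combining these vectors, we find for any $x$ an $f$ in the range of $\Pi$ with $f_D=x$ and $\|f\|\le n\|x\|$. Since $\|x\|^2=f^TQx$, the singular values of $Q$ lie in $[1/n,1]$.

We take the polar factor

$$H^{1/2}Y=Q(Q^TQ)^{-1/2}=\frac2\pi\int_0^\infty M(t)\,dt,\qquad M(t)=Q(I+t^2Q^TQ)^{-1}.$$

To bound $M(t)$, insert an edge of weight $t^2h_e$ in series with each $e\in D$. The scaled circulations of the new graph are the vectors $(f,\,tQ^Tf)$ with $f$ in the range of $\Pi$. The off-diagonal block of the projector onto this space is $tM(t)$. Theorem 4.1 therefore gives $\|M(t)\|_a\lesssim1/t$.

Use this bound for $1/n\le t\le n^2$. Outside that interval, use

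$$\|M(t)\|_a\le\sqrt n\,\|M(t)\|\le\sqrt n\,\min(1,n/t^2).$$

Integration completes the proof. $\square$

### 4.2 Factorization through sparse generators

Theorem 3.1 controls the total load on each edge. To control energy we must also bound a weighted length of each column, and we obtain this by applying the theorem repeatedly.

We use Schur's test: if $M\ge0$ satisfies $Mx\le\alpha y$ and $M^Ty\le\alpha'x$ for positive vectors $x,y$, then $\|M\|^2\le\alpha\alpha'$.

**Lemma 4.3.** *Let $\Gamma$ be a loopless graph with $n_0\le n$ edges, and let $\Theta$ be positive diagonal with $\log\operatorname{cond}(\Theta)\lesssim1$. Let $Y$ have at most $n$ columns, all circulations, with $\|\Theta^{1/2}Y\|_a\lesssim1$. Then $Y=WC$, where the columns of $W$ are circulations and*

$$\operatorname{nnz}(W)\lesssim_\ell n_0n^{3/\ell},\qquad\|\Theta^{1/2}W\|_a\lesssim_\ell1,\qquad\|C\|_a\lesssim_\ell1 .$$

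*Proof.* Let $M=\Theta^{1/2}|Y|$ and $\lambda=\max(1,\|M\|)$, and put

$$\begin{pmatrix}v\\w\end{pmatrix}=\sum_{i\ge0}(2\lambda)^{-i}\begin{pmatrix}0&M\\M^T&0\end{pmatrix}^{i}\mathbf 1 .$$

Every entry of this vector is at least one, and its squared norm is at most $8n$. Define capacities $u=\Theta^{-1/2}v$ and lengths $a=\Theta^{1/2}v$. Then

$$|Y|w\le2\lambda u,\qquad|Y|^Ta\le2\lambda w,\qquad a^Tu\le8n .$$

Let $R$ index the columns $y_i$ not yet treated, and suppose that it is nonempty. Set

$$u_R=\sum_{i\in R}w_i|y_i|+\frac u{8n}.$$

Then $u/(8n)\le u_R\le3\lambda u$ and $a^Tu_R\le3\lambda\sum_{i\in R}w_i^2$. Theorem 3.1 applies with capacities $u_R$. It gives $W_R$ and $X_R$ with $|W_R||X_R|u_R\le\gamma u_R$, where $\gamma\lesssim_\ell1$. Hence

$$\sum_{i\in R}w_i\,a^T|W_R|\,|X_Ry_i|\le3\gamma\lambda\sum_{i\in R}w_i^2 .$$

By Markov's inequality, the columns satisfying

$$a^T|W_R|\,|X_Ry_i|\le6\gamma\lambda w_i\tag{4.1}$$

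account for at least half of $\sum_{i\in R}w_i^2$. Represent each of them as $y_i=W_R(X_Ry_i)$, and remove it from $R$. Every column has been treated after $r=O(\beta)$ rounds.

Collecting the rounds gives $Y=WC$ with the stated number of nonzeros. Put $\alpha=6r\gamma\lambda$. The load bounds and (4.1) give, respectively,

$$|W||C|w\le\alpha u,\qquad|C|^T|W|^Ta\le\alpha w .$$

Discard any index for which the column of $W$ or the row of $C$ is zero. Rescale the remaining columns of $W$, and the rows of $C$ inversely, so that $|C|w=|W|^Ta$. Call this common vector $t$. The rescaling does not change $|W||C|$.

Schur's test for $|C|$ with the vectors $w,t$, and for $\Theta^{1/2}|W|$ with the vectors $t,v$, now bounds both norms by $\sqrt\alpha$. $\square$

### 4.3 Reducing generators to a basis

The generators $W$ are redundant, and $WC$ may be dense. We first change basis so that each generator with large support is used only once. We then sample the coefficients of the others, in the manner of [1, 8].

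We use the following consequence of the matrix Bernstein inequality [26, Thm. 1.6]. Let $X_i$ be independent, mean-zero, $d_1$ by $d_2$ random matrices with $\|X_i\|\le\sigma$. Suppose that $\sum_i\mathbb E X_iX_i^T$ and $\sum_i\mathbb E X_i^TX_i$ both have norm at most $\sigma^2$. Then, with probability at least $3/4$,

$$\Big\|\sum_iX_i\Big\|\le c\,\sigma\log(d_1+d_2).\tag{4.2}$$

**Lemma 4.4.** *Let $Y=WC$ be $n$ by $p$, with $p\le n$ and singular values in $[1/2,2]$, and let $W$ have the same range as $Y$. Suppose that $\operatorname{nnz}(W)\le S$, $\|W\|\le\Lambda$ and $\|C\|_a\le\Lambda$, where $\Lambda\ge\log_2(S+2n)$. Then this range has a basis with at most $\Lambda^cS$ nonzeros and with singular values in $[1/(60\Lambda^2),\,13\Lambda^2]$.*

*Proof.* Let $\epsilon=\Lambda^{-c}$ be chosen below, and put $s=S/(\epsilon p)$. Discard zero columns of $W$, and write

$$Y=W_1C_1+W_2C_2,$$

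where $W_2$ consists of the $r$ columns having more than $s$ nonzeros. Then $r\le\epsilon p$. Also $W_2=YU$ for some $U$ with $\|U\|\le2\Lambda$.

*Choosing spare columns.* We claim that some matrix $E$, consisting of $r$ distinct columns of the $p$ by $p$ identity, satisfies

$$\|C_2E\|,\ \|E^TU\|\le1/(120\Lambda^4).\tag{4.3}$$

There is nothing to prove if $r=0$. Otherwise, stack $C_2$ and $U^T$ to form $M$. Then $\|M\|^2\le5\Lambda^2$ and $\|M\|_F^2\le5\epsilon p\Lambda^2$. So at least $p/2$ columns of $M$ have squared norm at most $10\epsilon\Lambda^2$.

Keep each of these columns independently with probability $4\epsilon$. The number kept is binomial with mean at least $2r$, so it is at least $r$ with probability at least $1/2$.

The sum of the outer products of the kept columns has expectation of norm at most $20\epsilon\Lambda^2$. By (4.2), with $\sigma=15\epsilon\Lambda^2$, the sum itself has norm at most $c\,\epsilon\Lambda^3$ with probability at least $3/4$. Both events can therefore occur together. For a suitable $\epsilon=\Lambda^{-c}$, any $r$ of the kept columns give (4.3).

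*Changing basis.* Put

$$T=(I+UE^T)(I-EC_2).$$

The inverses of its two factors are $I-U(I+E^TU)^{-1}E^T$ and $I+E(I-C_2E)^{-1}C_2$. Hence $\|T\|\le6\Lambda^2$ and $\|T^{-1}\|\le15\Lambda^2$, and the singular values of $YT$ lie in $[1/(30\Lambda^2),\,12\Lambda^2]$.

Since $E^TE=I$, expansion gives

$$YT=W_1C'+W_2E^T-W_2(C_2E)C_2,\qquad C'=C_1(I-EC_2).\tag{4.4}$$

By (4.3), the last term in $YT$ has norm at most $1/(120\Lambda^2)$. Moreover, $\|C'\|_a\le2\Lambda^2$.

*Sampling.* Let $\nu_i\le s$ be the number of nonzeros in column $i$ of $W_1$. Define

$$a_i=\sum_j|C'_{ij}|,\qquad b_j=\sum_i\sqrt{\nu_i}\,|C'_{ij}| .$$

Then $\sum_ia_i^2\le4\Lambda^4p$ and $\sum_jb_j^2\le4\Lambda^4S$.

For a parameter $\tau\ge1$, keep each nonzero $C'_{ij}$ independently with probability

$$p_{ij}=\min\Big\{1,\ \tau|C'_{ij}|\big(1+a_i+b_j/\sqrt{\nu_i}\big)\Big\},$$

and divide it by $p_{ij}$ if it is kept. Call the result $C''$.

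The entries of $C''-C'$ have mean zero and modulus at most $1/\tau$. The term $a_i$ in $p_{ij}$ makes the variances in each row sum to at most $1/\tau$. The term $b_j/\sqrt{\nu_i}$ does the same for each column. By (4.2), a choice $\tau=\Lambda^c$ gives $\|C''-C'\|\le1/(120\Lambda^3)$ with probability at least $3/4$.

Furthermore, since $\sum_i\nu_i\le S$ and $sp=S/\epsilon$,

$$\mathbb E\operatorname{nnz}(W_1C'')\le\sum_{i,j}p_{ij}\nu_i\le\tau\Big(\sum_i\nu_i(a_i+a_i^2)+\sum_jb_j^2\Big)\le\Lambda^cS .$$

By Markov's inequality, some outcome satisfies the norm bound and has at most twice this many nonzeros.

For that outcome, $W_1C''+W_2E^T$ has its columns in the range of $Y$. By (4.4), it lies within $1/(60\Lambda^2)$ of $YT$. It is the required basis. $\square$

### 4.4 Weights of arbitrary size

It remains to remove the restriction on $\operatorname{cond}(\Theta)$ in Lemma 4.3. We treat each range of weights separately, on subgraphs whose total size is nearly linear.

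*Proof of Theorem 2.2.* Order the edges by nondecreasing weight. Call $e$ a *chord* if its ends are joined by earlier edges, and let $z_e$ be a shortest cycle consisting of $e$ and earlier edges. The other edges form a minimum spanning tree. In any initial segment of the order, the cycles $z_e$ of its chords form a basis for its circulations.

*The total length of the cycles.* We first show that

$$\sum_e\operatorname{nnz}(z_e)\lesssim n.\tag{4.5}$$

As in the analysis of greedy spanners [2], consider the tree together with those chords for which $\operatorname{nnz}(z_e)>L$. This graph has no cycle of length at most $L$, as we see by considering the last edge of such a cycle.

For $0<\eta\le1$, every vertex is the centre of a ball of radius $O(\beta/\eta)$ whose outgoing edges number at most $\eta$ times its internal edges. Otherwise the number of internal edges would grow beyond $n$. Remove such balls successively. If $\eta=c\beta/L$, they all induce trees, so deleting at most $\eta n$ edges leaves a forest.

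Hence at most $cn\beta/L$ chords have $\operatorname{nnz}(z_e)>L$. This is also true, trivially, if $c\beta/L>1$. Summing over $L$ proves (4.5).

*An orthonormal basis.* Let $\rho=16n^6$, and say that $e$ has *class* $i$ if $\rho^i\le h_e<\rho^{i+1}$. Let $\Gamma_i$ consist of the edges of class at most $i$, and let $D_i$ be the chords of class $i$.

The circulations on $\Gamma_i$ that vanish on $D_i$ are exactly those on $\Gamma_{i-1}$. The fundamental cycles of the tree satisfy the hypothesis of Lemma 4.2. For each nonempty $D_i$, that lemma gives a matrix $Y_i$, and together these matrices form an $H$-orthonormal null-space basis $Y$.

Let $y$ be a column of $Y_i$. Its entries of class $i$ have modulus at most $\rho^{-i/2}$. Since $y$ is $H$-orthogonal to every cycle of $\Gamma_{i-1}$, its restriction to $\Gamma_{i-1}$ is an acyclic flow. No entry of an acyclic flow exceeds its total supply. So every entry of $y$ has modulus at most $n\rho^{-i/2}$.

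*Restricting to small subgraphs.* Let $\Gamma'_i$ be the union of the cycles $z_e$ for $e\in D_{i-1}\cup D_i$, and suppose that it has $n_i$ edges. By (4.5), $\sum_in_i\lesssim n$.

Expand $y$ in the cycles $z_e$, and discard the terms whose chords have class at most $i-2$. Then cancel flow around cycles of $\Gamma_{i-2}$ within the support, until the restriction to $\Gamma_{i-2}$ is acyclic. The resulting circulation $y'$ is supported on $\Gamma'_i$ and agrees with $y$ on classes $i-1$ and $i$. Its other entries have modulus at most $n^2\rho^{-i/2}$.

Let $Y'_i$ and $Y'$ be the corresponding matrices. Every entry of $H^{1/2}(Y-Y')$ has modulus at most $2n^2\rho^{-1/2}=1/(2n)$. Hence the singular values of $H^{1/2}Y'$ lie in $[1/2,3/2]$. In particular, $Y'$ is a null-space basis.

*Factorizing.* On $\Gamma'_i$, put

$$\Theta_i=\operatorname{diag}\big(\max(h_e,\rho^{i-1})\big).$$

Then $\operatorname{cond}(\Theta_i)\le\rho^2$ and $\|\Theta_i^{1/2}Y'_i\|_a\le\|H^{1/2}Y_i\|_a+1\lesssim1$. Lemma 4.3 gives $Y'_i=W_iC_i$, with $\|\Theta_i^{1/2}W_i\|$ and $\|C_i\|_a$ at most some $\Lambda_0\lesssim_\ell1$.

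Extend each $W_i$ by zeros, and place these matrices side by side to form $W$. Let $C=\operatorname{diag}(C_i)$. Then

$$Y'=WC,\qquad\|C\|_a\le\Lambda_0,\qquad\operatorname{nnz}(W)\lesssim_\ell n^{1+3/\ell}.$$

For any vector $x$,

$$\|W^TH^{1/2}x\|^2\le\Lambda_0^2\sum_ex_e^2\sum_{i\ge\operatorname{class}(e)}\frac{h_e}{\max(h_e,\rho^{i-1})}\le4\Lambda_0^2\|x\|^2 .$$

Lemma 4.4 therefore applies to $H^{1/2}Y'=(H^{1/2}W)C$, with some $\Lambda\lesssim_\ell1$. Multiplying the resulting basis by $H^{-1/2}$ does not change its sparsity, and gives the required $Z$. $\square$

## 5 Comments and conclusions

Network matrices have null-space bases that are almost as sparse as possible and well conditioned for any prescribed positive diagonal $H$. In consequence, the implicit factorizations of [10] can attain polylogarithmic condition numbers on these problems, at cost $O(n^{1+\delta})$ per application, however badly $H$ is scaled.

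Some structural assumption on $A$ is necessary. There are zero–one matrices with three nonzeros per column and $m\le n/2$ whose binary null vectors all have $\Omega(n)$ nonzeros [11]. The same is then true over the reals, since a null vector of minimal support may be scaled to coprime integers and reduced modulo two. Every null-space basis of such a matrix has $\Omega(n^2)$ nonzeros.

Our result concerns the existence of an explicit sparse basis. It does not improve the time needed to solve a single system (1.1) with diagonal $H$, for which nearly linear methods based on the Schur complement are known [24]. We have not bounded the cost of constructing $Z$, tried to make $c$ small, or performed numerical experiments.

Three questions remain. Can $Z$ be computed in almost linear time? Can it be updated cheaply as $H$ changes during an interior-point method? And can $\operatorname{nnz}(Z)/n$ and $\operatorname{cond}(Z^THZ)$ be made polylogarithmic simultaneously for all weights?
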